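# CONVEX COMPOSITE PROGRAMMING WITHOUT CONVEX COMPONENTS: THE RATE $O(1/k^2)$ AND THE ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

**1.** This note concerns the problem
$$\min\{\varphi(x)=F(f(x))\mid x\in Q\},\qquad f=(f_1,\dots,f_m),\tag{1}$$
for which Nesterov [1] obtained the estimate $O(LR^2/k^2)$ with an absolute constant. He assumes that the $f_i$ are smooth and convex, and that those entering $F$ with a negative multiplier are linear (his condition $(*)$). He observes that $\varphi$ is then convex. We ask what remains of the estimate if the $f_i$ are smooth and only $\varphi$ is convex on $Q$.

The answer involves $\log^*t$, the number of times $\log_2$ must be applied to $t$ to bring it to at most $1$. Consider deterministic methods that know $L$ and are charged only for their $k$ evaluations of $f$ and $f'$. For every fixed $F$ the rate $O(1/k^2)$ survives, but its constant cannot be absolute. For large $m$, the best constant $C(m)$ in the estimate $C(m)LR^2/k^2$, valid for all $k$, $F$, $Q$ and all dimensions, satisfies
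$$c\log^*m\le C(m)\le C^{\log^*m}.$$
If $m$ is unrestricted, the same bounds hold for large $k$ with $\log^*k$ in place of $\log^*m$. The lower bound uses $F=\max$ and a very large dimension. Randomization removes the factor.

The accelerated methods of [1] and [2] need the linearized objective to be a lower bound for $\varphi$. When it is not, the estimates in [3, §8] and [4] acquire an additional term. An accelerated proximal scheme [5] applies to our class at the cost of a factor $\log k$ in the number of evaluations, and we know of no better deterministic estimate. We use the outer iteration of [6], the repeated regularization of [7], [8], and a resisting oracle in the sense of [9]. The randomized remark in §2 adapts [10]. The new results are the deterministic upper bound and the lower bound.

**2.** Let $Q$ be a closed convex set in a Hilbert space $E$. Let $F(u)=\max_{\lambda\in\Lambda}\langle\lambda,u\rangle$, where $\Lambda\subset\mathbb R^m$ is compact and convex. Suppose that $f_i'$ is $L_i$-Lipschitz on $E$, and let $L\ge\max_{\lambda\in\Lambda}\sum|\lambda_i|L_i$. Under the assumptions of [1], this maximum is $F(\bar L)$.

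We assume that $\varphi$ is convex on $Q$ and has there a minimizer $x^*$ with $\|y_0-x^*\|\le R$. A *call* at $y\in E$ returns $f(y)$ and $f'(y)$. A method knows $F,Q,L,k$ and $y_0$. The letters $c,C$ denote positive absolute constants.

For $\lambda\in\Lambda$, the gradient of $f_\lambda=\langle\lambda,f\rangle$ is $L$-Lipschitz. Hence $\ell_y(x)=F(f(y)+f'(y)(x-y))$ satisfies
$$|\varphi(x)-\ell_y(x)|\le\tfrac L2\|x-y\|^2.\tag{2}$$
Let $\psi=\varphi+r$, where $r$ is a known quadratic with $r''=\mu I$, $\mu\ge0$. The minimizer $y^+$ of $\ell_y+r+\frac L2\|\cdot-y\|^2$ on $Q$ then satisfies
$$\psi(y^+)\le\psi(u)+L\|u-y\|^2,\qquad u\in Q.\tag{3}$$
Minima of $\psi$ and its regularizations are taken over $Q$.

LEMMA 1. *Let $\mu\ge20L$, $p=\arg\min\psi$ and $y\in E$. With $(Cm)^{2m}$ calls one can find $\hat u$ such that*
$$\psi(u)\ge\psi(p)+\tfrac\mu2\|u-\hat u\|^2-CL\|y-p\|^2,\qquad u\in Q.$$

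PROOF. Put $r^\circ=r-2L\|\cdot-y\|^2$ and $h=\ell_y+r^\circ\le\psi$. Let $x^\circ$ minimize $h$ on $Q$, with value $h^\circ$, and put $\delta=4L\|x^\circ-y\|^2$. Since
$$h^\circ+8L\|p-x^\circ\|^2\le h(p)\le\psi(p)\le\psi(x^\circ)\le h^\circ+\tfrac52L\|x^\circ-y\|^2,$$
we have $h^\circ\ge\psi(p)-\delta$ and $\|x^\circ-y\|\le3\|p-y\|$. If $\delta=0$, then $p=y$ and we take $\hat u=y$.

Otherwise, for $\xi\in X=f'(y)Q\subset\mathbb R^m$, let $x(\xi)$ minimize $r^\circ$ on $\{x\in Q\mid f'(y)x=\xi\}$. The function $H(\xi)=h(x(\xi))-h^\circ$ is convex with minimum $0$. The set $K=\{H\le\delta\}$ is bounded and has the same affine hull as $X$. By John's theorem, this hull has coordinates in which $K$ contains the open unit ball $B$ and lies in $m\bar B$. Then $\{H\le4\delta\}\subset7m\bar B$.

Let $\xi_j$ run over the points of $X\cap9m\bar B$ in the cubic lattice of mesh $1/(4\sqrt m)$. Make a call at each $x_j=x(\xi_j)$ and choose $\lambda_j\in\partial F(f(x_j))$. The tangent plane $t_j$ of $f_{\lambda_j}$ at $x_j$ is a lower bound for $\varphi$ on $Q$, because $\varphi$ is convex there and touches $f_{\lambda_j}$ from above at $x_j$. Put
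$$a_j(x)=\langle\lambda_j,f(y)+f'(y)(x-y)\rangle-L\|x_j-y\|^2.$$
Smoothness of $f_{\lambda_j}$ gives $t_j+r\ge a_j+r^\circ$, and also
$$0\le\ell_y(x_j)-a_j(x_j)\le2L\|x_j-y\|^2\le\delta+H(\xi_j)/2.$$
Therefore the convex function $l(\xi)=(\max_ja_j+r^\circ)(x(\xi))-h^\circ$ satisfies $l\le H$ and $H(\xi_j)\le2l(\xi_j)+2\delta$.

Suppose $l(\xi)<-3\delta$, and let $0\le t\le\frac12$. The ball $t\xi+B/2$ lies in $X$, and on it $l\le tl(\xi)+(1-t)\delta$. If $\|t\xi\|\le8m$, this ball contains a lattice cube around $t\xi$ whose vertices are among the $\xi_j$. Hence
$$H(t\xi)\le2tl(\xi)+2(2-t)\delta\le4\delta,$$
and so $\|t\xi\|\le7m$. By continuity, this holds up to $t=\frac12$, where it gives $H<0$, a contradiction.

Thus $\max_jt_j+r\ge h^\circ-3\delta\ge\psi(p)-4\delta$ on $Q$. We take for $\hat u$ the minimizer of this strongly convex lower bound for $\psi$. ∎

Fix a small absolute constant $\sigma>0$. A *$\kappa$-problem* is the following: given $y$ and $\psi$ with $\mu\ge L/\kappa$, find $x$ with $\|x-p\|\le\sigma\|y-p\|$, where $p=\arg\min\psi$. Let $T(\kappa)$ be the least number of calls that always suffices. Repeating (3), with $u$ on the segment $[y,p]$, gives linear convergence. So $T(\kappa)$ is bounded for bounded $\kappa$, independently of $m$.

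We reduce a $\kappa$-problem to smaller ones. Choose $1\le\kappa'\le\kappa$, and put $\alpha=\kappa'/L$ and $\mu_j=4^j/\alpha$. The following procedure assigns a pair $(w,g)$ to a point $x_0$.

a) Put $q_j=\frac{\mu_j}2\|\cdot-x_j\|^2$ and $\psi_i=\psi+q_0+\dots+q_i$. For $i=0,1,\dots$ obtain $x_{i+1}$ by solving the $4^{-i}\kappa'$-problem for $\psi_i$ from $x_i$. Stop at the first $i=n$ with $\mu_n\ge20L$. Obtain $w$ by the step (3) for $\psi_0$ from $x_{n+1}$.

b) Carry out the cheaper of two operations.

- Put $i=n$ and obtain $\hat u$ from Lemma 1 for $\psi_n$ and $x_{n+1}$.
- Continue a) to the first $i\ge n$ with $(4\sigma)^{2i}\le\kappa'/\kappa$, and put $\hat u=x_{i+1}$.

Then set $g=\sum_{j\le i}\mu_j(x_j-\hat u)$.

The outer iteration starts from $A_0=0$, $w_0=z_0=y$. It defines $a>0$ by $a^2=\alpha(A_s+a)$ and puts $A_{s+1}=A_s+a$. It obtains $(w_{s+1},g)$ from the procedure and updates $z$, according to
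$$x_0=(A_sw_s+az_s)/A_{s+1},\qquad z_{s+1}=z_s-ag.\tag{4}$$

THEOREM 1. *Under the assumptions of this section, a deterministic method finds, with at most $k$ calls, a point $w\in Q$ such that*
$$\varphi(w)-\varphi(x^*)\le C^{\,1+\log^*\min(m,k)}\,LR^2/k^2.$$

PROOF. Let $p_i=\arg\min\psi_i$ and $D=\|x_0-p_0\|$. The point $p_i$ is a proximal step for $\psi_{i-1}$ from $x_i$. Hence $\|x_i-p_i\|$ and $\|p_i-p_{i-1}\|$ are at most $\|x_i-p_{i-1}\|$. By induction,
$$\|x_{i+1}-p_i\|\le\sigma^{i+1}D,\qquad\|x_j-p_i\|\le2\sigma^jD\quad(j\le i).$$

The subgradient $\sum_{1\le j\le n}\mu_j(x_j-p_n)$ of $\psi_0$ at $p_n$ therefore has norm at most $C\sigma\mu_0D$. By (3), $\psi_0(w)\le\min\psi_0+C\sigma^2\mu_0D^2$. Then $\|w-p_0\|\le C\sigma D$, and for small $\sigma$
$$\psi(w)\le\min\psi_0-\mu_0D^2/4.\tag{5}$$

Put $M=\sum_{j\le i}\mu_j$. Both operations in b) give $\|\hat u-p_i\|\le C\sigma^{i+1}D$ and
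$$\psi_i(u)\ge\min\psi_i+\tfrac M2\|u-\hat u\|^2-C\sigma^2\mu_0D^2,\qquad u\in Q.\tag{6}$$
For the first operation this is Lemma 1. For the second, use strong convexity of $\psi_i$ with constant $M+\nu$, where $\nu=L/\kappa$, and the inequality
$$(M+\nu)\|u-p_i\|^2\ge M\|u-\hat u\|^2-M(M+\nu)\|\hat u-p_i\|^2/\nu.$$

Subtracting $q_0+\dots+q_i$ from (6) gives an affine function $e\le\psi$ with gradient $g$. At $\hat u$, the quadratic $e+q_0$ has value at least $\min\psi_0-C\sigma^2\mu_0D^2$. Its gradient there is $\sum_{1\le j\le i}\mu_j(x_j-\hat u)$, of norm at most $C\sigma\mu_0D$. Its minimum over $E$, which equals $e(x_0)-\frac\alpha2\|g\|^2$, is thus at least $\min\psi_0-C\sigma^2\mu_0D^2$. Together with (5), this yields
$$\psi(u)\ge\psi(w)+\langle g,u-x_0\rangle+\tfrac\alpha2\|g\|^2+\mu_0D^2/8,\qquad u\in Q.\tag{7}$$

Add (7) at $u=w_s$ and at $u=p$, with weights $A_s$ and $a$. We find that
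$$A_s(\psi(w_s)-\psi(p))+\tfrac12\|z_s-p\|^2$$
does not increase. Since $A_s\ge\alpha s^2/4$, the $\kappa$-problem is solved after $C\sqrt{\kappa/\kappa'}$ iterations of (4).

Put $\rho(\kappa)=\sup_{1\le t\le\kappa}T(t)/\sqrt t$. Step a) takes $C\rho(\kappa')\sqrt{\kappa'}$ calls. Step b) takes $CZ$ calls, where
$$Z=\min\{\log_2(2+\kappa),(Cm)^{2m}\}.$$
Choose $\kappa'=Z^2$; problems with parameter below $Z^2$ need no reduction. We obtain $\rho(\kappa)\le C\rho(Z^2)$, and iteration gives $\rho(\kappa)\le C^{1+\log^*\min(m,\kappa)}$.

Finally, apply a) alone to $\psi=\varphi$ with $x_0=y_0$ and $1\le\kappa'\le k^2$. This takes at most $H\sqrt{\kappa'}$ calls, where $H=C^{1+\log^*\min(m,k)}$. By (5),
$$\varphi(w)\le\min\psi_0\le\varphi(x^*)+LR^2/(2\kappa').$$
Take $\kappa'=(k/H)^2$ if $k\ge H$, and a single step (3) otherwise. ∎

With random choices, the device of [10] removes the factor. Take $\psi=\varphi$ and $\kappa'=1$, and imagine a) continued indefinitely, at $C$ calls per stage. The vectors $g^i=\sum_{j\le i}\mu_j(x_j-x_{i+1})$ satisfy $\|g^i-g^{i-1}\|\le C(4\sigma)^i\mu_0D$. Their limit satisfies (7), since (6) holds with $\hat u=p_i$ for every $i$.

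Draw $i\ge1$ with probability $2^{-i}$ and use $g^0+2^i(g^i-g^{i-1})$ in (4). This estimate of the limit is unbiased, and its variance is at most $C\sigma^2\mu_0^2D^2$. The last term of (7) absorbs the variance. After $s$ iterations, with $Cs$ expected calls, the expected error is at most $2LR^2/s^2$.

**3.** We now show that a deterministic method cannot dispense with the iterated logarithm.

THEOREM 2. *For every sufficiently large $k$ there are $m$ and $n$, with $\log^*m\le\log^*k+C$, having the following property. Let*
$$F(u)=\max_iu_i,\qquad Q=\{x\in\mathbb R^n\mid x\ge0,\ \|x\|\le R\},\qquad y_0=0.$$
*Suppose a deterministic method makes at most $k$ calls, at arbitrary points of $\mathbb R^n$, and returns $\bar x\in Q$. Then there are $f_1,\dots,f_m$ with $L$-Lipschitz gradients such that $\varphi$ is convex on $Q$ and*
$$\varphi(\bar x)-\min_Q\varphi\ge c\,(\log^*k)\,LR^2/k^2.$$

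We first consider a game in which the answers are models like (2). They are converted into components $f_i$ in §4. The notation of §2 is no longer in force.

The game has $N$ rounds, during which an adversary introduces nonnegative variables. In round $t$ the method names a point $x_t$. Variables introduced in that round or later count as zero at $x_t$. The adversary answers with a convex function $M_t$ of the variables introduced so far. At the end it names a convex function $\varphi$.

LEMMA 2. *For each integer $J\ge1$ there is an integer $N_J$, bounded by a tower of twos of height $CJ$, such that whenever $N_J$ divides $N$ the adversary can ensure the following:*

1) $|\varphi(x)-M_t(x)|\le4\|x-x_t\|^2$ *for all $x\ge0$ and all $t$;*

2) $\varphi(x_t)\ge-2N$ *for all $t$;*

3) $\varphi(x^\circ)\le-3N$ *at some $x^\circ\ge0$ with $\|x^\circ\|^2\le CN^3/J$.*

*There are at most $CJN$ variables, and $\varphi$ is a maximum of at most $2^{CN^2}$ affine functions. These functions and the $M_t$ have Lipschitz constants and values at $0$ bounded by $CN^2$ in absolute value.*

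The adversary keeps $J$ short routes to a low value of $\varphi$, one for each of $J$ time scales. The method can lengthen a route by work at the corresponding scale. The total work available is $O(N)$, so one route stays short.

PROOF. *Windows.* Let $C_0\ge16$ be a large integer. Put $h_1=1$, $h_{r+1}=h_r^2/(16J)$ and $B_1=C_0J^2$. For the *levels* $j=1,\dots,J$, put
$$l_j=JB_j,\qquad\varepsilon_j=h_{l_j+1},\qquad N_j=B_j/\varepsilon_j^2,\qquad B_{j+1}=2N_j.$$
Each level adds a bounded number of exponentiations, which gives the bound on $N_J$.

At level $j$, divide $\{1,\dots,N\}$ into consecutive *blocks* of length $N_j$, and the blocks into *windows* of length $B_j$. A block is *finished* after the round given by its last element.

Each window $I$ of level $j$ has a function $\xi_I$, the minimum of a list of terms. The list grows when the window is *visited*, according to a rule given below.

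- At visit $r\le l_j$, a variable $z_{I,r}$ is introduced and the term $1-h_r+\sqrt J\,z_{I,r}$ is added.
- At visit $l_j+1$, the term $1-h_{l_j+1}$ is added and the window *dies*.
- When a block $b$ is finished, a variable $v_b$ is introduced. The term $1+\varepsilon_j^2+\varepsilon_jv_b$ is added for each live window in $b$.

Only live windows of unfinished blocks are visited. Below, $\xi_I$ denotes the final function, which is concave and nonnegative.

Round $t$ also introduces variables $x'_t$ and $x''_t$. Put $\xi(x)=(x',(\xi_I(x))_I,x'')$. Since $\varepsilon_j^2N_j/B_j=1$, the map $x\mapsto(\xi_I(x))_I$ is $\sqrt{2J}$-Lipschitz in Euclidean norms.

*Weights.* We pair $\xi$ with vectors $G=(w,u,y)$. Here $w$ is a probability vector on $\{1,\dots,N\}$, the entries $u_I$ and $y_t$ lie in $[0,1]$, and
$$u_I\ge w(I)-w(b)/40\quad\text{for each window $I$ and its block $b$}.\tag{8}$$
Write $\theta_i=\sum_{i'>i}w_{i'}$ for $0\le i\le N$. On this set define the initial cost
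$$\Psi_0(G)=\sum_{i\ge1}\theta_i^2+J\sum_I(u_I^2+3\theta_{\max I}).$$
Penalties and constraints will be added during play.

*Cells.* Fix smooth functions $\pi,\zeta,\chi:\mathbb R\to[0,1]$ as follows.

- $\pi$ is the square of a smooth function, is supported in $[\frac15,\frac45]$, and equals $1$ on $[\frac25,\frac35]$.
- $\zeta$ equals $0$ below $\frac25$ and $1$ above $\frac35$.
- $\chi$ is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$.

For $\beta>0$ put
$$S_\beta=\sum_{i\ge1}\pi(\theta_i/\beta),\qquad U_\beta=\sum_{i\ge1}\zeta(\theta_i/\beta).$$
These measure the width and position of the passage of $\theta$ through values comparable to $\beta$.

A *cell* is a triple $\nu=(\beta,W,a)$. Here $\beta\in[1/(4N),1]$ and $W\in(B_1/2,N]$ are integer powers of two, and $a\in[0,2N]$ is a multiple of $W$. The cell has level $j$ if $B_j/2<W\le N_j$; these ranges are disjoint. Put
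$$\omega_\nu(\theta)=\chi(S_\beta/W-3/2)\,\chi((U_\beta-a)/W).$$
For given $\theta$ and $\beta$, at most nine cells have $\theta$ in the support of $\omega_\nu$.

The squared gradients of $S_\beta$ and $U_\beta$ are at most $CS_\beta/\beta^2$. Their Hessians are diagonal and bounded by $C/\beta^2$. Hence the Hessian of $\beta^2\omega_\nu$ has norm at most $C/W$, and it involves only indices with $\theta_i\in[\beta/5,4\beta/5]$. Each index qualifies for at most three values of $\beta$. Consequently there is an absolute $\gamma>0$ such that
$$\tfrac12\sum_{i\ge1}\theta_i^2+\sum_\nu\Lambda_\nu\beta_\nu^2\omega_\nu(\theta)\quad\text{is convex whenever }0\le\Lambda_\nu\le\gamma W_\nu.\tag{9}$$
We take $C_0\ge4/\gamma$.

Each cell accumulates a *load*, initially zero. It is *open* while its load is at most $\gamma W-1$, and *closed* afterwards. A closed cell has load at least $\gamma W/2$.

*Round $t$.* Let $\bar\xi$ be the value of $\xi(x_t)$ computed as if every live window of an unfinished block were visited now. For open cells, put
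$$A_\nu(G)=\beta_\nu\Big(\beta_\nu\omega_\nu(\theta)-\sum_{\tau<t}c_{\nu\tau}y_\tau\Big),$$
where the $c_{\nu\tau}\ge0$ come from earlier rounds. Let $G'$ minimize
$$\Psi_{t-1}(G)+\langle G,\bar\xi\rangle+\max\{0,\max_\nu A_\nu(G)\}\tag{10}$$
under the current constraints. Denote the last term at $G'$ by $s^2$, where $0\le s\le1$.

As checked below, (10) is a maximum of convex functions. So there are weights $\sigma_\nu\ge0$ with $\sum\sigma_\nu\le1$ such that $\sum\sigma_\nu A_\nu(G')=s^2$ and $G'$ minimizes $\Psi_{t-1}+\langle\cdot,\bar\xi\rangle+\sum\sigma_\nu A_\nu$. Add $\sigma_\nu$ to the load of $\nu$, and put
$$\Psi_t=\Psi_{t-1}+\Big(\sum\sigma_\nu A_\nu-sy_t\Big)_++\tfrac12y_t^2.\tag{11}$$
The added expression is at least $\sum\sigma_\nu A_\nu-s^2/2$, with equality at $G_t=(G',y_t=s)$. Thus $G_t$ minimizes $\Psi_t+\langle\cdot,\bar\xi\rangle$. Later coordinates of $G_t$ are set to zero.

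Expand the positive parts in (11) as maxima. Each resulting branch has coefficients bounded by the loads, so (9) applies. It proves the convexity claimed for (10), and also convexity of
$$\Psi_t-\tfrac12\|\theta\|^2-J\|u\|^2-\tfrac12\|y\|^2.\tag{12}$$

Put $c_{\nu t}=A_\nu(G')_+/(\beta_\nu s)$ for cells open at the start of the round. Put $c_{\nu t}=0$ for the other cells, and whenever $s=0$. For every cell open at the start of the round,
$$\sum_{\tau\le t}c_{\nu\tau}y_\tau\ge\beta_\nu\omega_\nu(\theta)\quad\text{at }G_t.\tag{13}$$
Hence all later penalties vanish at $G_t$. Moreover, $c_{\nu t}\le\min(\beta_\nu/s,s/\beta_\nu)$, and at most nine of these numbers are nonzero for each $\beta$. Therefore
$$\sum_\nu c_{\nu t}^2\le C.\tag{14}$$

Now visit each live window of an unfinished block for which $u_I>0$ at $G_t$. Announce
$$M_t(x)=-\Psi_t(G_t)-\langle G_t,\xi^t(x)\rangle.$$
Here $\xi^t$ is formed from the current lists, with the additional term $1$ for live windows of unfinished blocks.

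*End of a block.* When a block $b$ of level $j$ is finished, impose the constraint
$$\langle G,d_b\rangle\ge w(b)-1/(2N).\tag{15}$$
The nonzero entries of $d_b$ are the following.

- At $u_I$ the entry is $40$, for each live window $I$ of $b$.
- At $w_i$, $i\in b$, it is $20$ if $i$ lies in a dead window of level $j$, or within $4W_\nu$ of $a_\nu$ for a closed cell $\nu$ of level $j$.
- At $y_\tau$ it is $2\max\{c_{\nu\tau}\mid\nu\text{ of level }j\}$, for $\tau$ in $b$ or the two preceding blocks.

After round $N$ the adversary names
$$\varphi=\max_t\varphi_t,\qquad\varphi_t(x)=-\Psi_t(G_t)-\langle G_t,\xi(x)\rangle.$$
The size bounds in the lemma follow from the construction and from $0\le\Psi_t(G_t)\le2N$, which is proved below. We verify the other properties.

*The vector $G_t$ has $w$ supported on $\{1,\dots,t\}$.* Given a feasible $G$, move all mass beyond $t$ to $t$. At each level, let $I$ be the window containing $t$. Increase $u_I$ by the former value $\eta$ of $\theta_{\max I}$, capped at $1$, and set $u=0$ on later windows. This preserves (8) and the existing constraints (15). Since $\bar\xi_I\le1$, it costs at most $(2J+1)\eta$, and it saves $3J\eta$.

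The penalties do not depend on $\theta_i$ near $\theta_i=0$. Their sum with $\frac12\|\theta\|^2$ is convex, so it does not increase when all $\theta_i$, $i\ge t$, are set to zero. The other half of $\|\theta\|^2$ decreases strictly if any mass was moved. This proves the assertion.

For a window of an unfinished block, $u_I$ occurs only in (8), in its bounds, and in increasing costs. Thus $u_I=(w(I)-w(b)/40)_+$ at $G_t$. In particular, fewer than $40$ windows of each level are visited per round.

*Every $G_t$ satisfies every constraint (15).* Earlier constraints hold by feasibility, and for later blocks $w(b)=0$. So let $t\in b$, where $b$ has level $j$, and assume $w(b)\ge1/(2N)$. Choose a power of two $\beta$ with $\beta\le w(b)<2\beta$.

Let $i_0$ be the last index with $\theta_{i_0}>3\beta/5$. Let $e$ be the number of indices with $\theta_i/\beta\in[\frac25,\frac35]$. Then
$$e\le S_\beta\le N_j,\qquad i_0\le U_\beta\le i_0+e.$$
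The indices $i_0+1,\dots,i_0+e+1$ belong to $b$ and carry mass at least $\beta/5>w(b)/10$.

If $S_\beta<B_j$, these indices meet at most two windows. One of them has $w(I)\ge w(b)/20$, and hence $u_I\ge w(b)/40$. This gives (15), whether that window lives or dies.

If $S_\beta\ge B_j$, choose a cell $\nu=(\beta,W,a)$ with $W\le S_\beta<2W$ and $|U_\beta-a|\le W/2$. It has level $j$, and $\omega_\nu=1$. If it is closed, our indices lie within $4W$ of $a$, and (15) follows.

If it is open, use (13). At $G_\tau$ we have $U_\beta<\tau$, so $c_{\nu\tau}>0$ implies $\tau>a-W$. Such a $\tau\le t$ lies in $b$ or in the two preceding blocks. Thus $\langle G_t,d_b\rangle\ge2\beta>w(b)$.

*Property 1.* For the final functions, $\xi(x_t)\ge\bar\xi$, with equality on the support of $G_t$. Every $G_\tau$ is feasible in round $t$, after its later coordinates are deleted. Those coordinates contribute at least half their squares to its cost. Optimality of $G_t$ and (12) therefore give
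$$\varphi_\tau(x_t)\le\varphi_t(x_t)-\tfrac12\|\Delta\theta\|^2-J\|\Delta u\|^2-\tfrac12\|\Delta y\|^2,$$
where $\Delta$ denotes the difference between $G_\tau$ and $G_t$. Use $\|\Delta w\|\le2\|\Delta\theta\|$ and the Lipschitz bound for $(\xi_I)_I$. We obtain
$$\varphi_t(x)\le\varphi(x)\le\varphi_t(x)+3\|x-x_t\|^2.$$

It remains to compare $\varphi_t$ with $M_t$. They differ only through windows that receive a visit $r\le l_j$ in round $t$. For such a window, the terms not common to $\xi_I$ and $\xi_I^t$ have minima between $1-h_{r+1}$ and $1+\varepsilon_j^2+\varepsilon_jv_b$. If $\sqrt J\,z_{I,r}\le h_r/2$, these terms are irrelevant and $\xi_I=\xi_I^t$. Otherwise $z_{I,r}^2>4h_{r+1}$, and
$$|\xi_I-\xi_I^t|\le h_{r+1}+2\varepsilon_j^2+v_b^2\le z_{I,r}^2+v_b^2.$$
Both variables vanish at $x_t$, and $\sum_Iu_I\le1$ within each unfinished block. Hence $|\varphi_t-M_t|\le\|x-x_t\|^2$.

*Property 2.* Concentrate $w$ at $t$. Put $u_I=1$ on the windows containing $t$, and set all other entries to zero. This vector is feasible, and every $\omega_\nu$ vanishes at it. Consequently
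$$-\varphi_t(x_t)=\Psi_t(G_t)+\langle G_t,\bar\xi\rangle\le N+\sum_j(J+1+3JN/B_j)\le2N.$$

*Property 3.* Fix a level $j$, and let $d$ be the sum of its vectors $d_b$. By (15), $\langle G_t,d\rangle\ge\frac12$ for all $t$. Define $x^\circ$ as follows. Its parts $x'$ and $x''$ are the corresponding parts of $6Nd$. At level $j$, put $z_{I,r}=240N/\sqrt J$ and $v_b=240N/\varepsilon_j$. All other variables are zero. Then $\xi(x^\circ)\ge6Nd$, so $\varphi(x^\circ)\le-3N$.

Level $j$ has at most $40N$ visits and at most $40N/l_j$ dead windows. Hence
$$\frac{\|x^\circ\|^2}{CN^2}\le\frac NJ+\frac N{N_j\varepsilon_j^2}+\frac{NB_j}{l_j}+\sum_{\substack{\nu\text{ closed}\\\text{of level }j}}W_\nu+\sum_t\max_{\nu\text{ of level }j}c_{\nu t}^2.$$
Each of the first three terms is at most $N/J$. The total load is at most $N$, so the fourth term, summed over $j$, is at most $2N/\gamma$. By (14), the fifth term, summed over $j$, is at most $CN$. For some $j$ the right side is therefore at most $CN/J$. ∎

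**4.** We pass from models to smooth components.

LEMMA 3. *Let $Q\subset\mathbb R^n$ be compact and convex, with diameter at most $\Gamma$, where $\Gamma\ge1$. Suppose an adversary answers $N$ queries $x_t\in Q$ by convex $\Gamma$-Lipschitz functions $M_t$. Suppose it then produces a maximum $\varphi$ of $p$ affine functions, each $\Gamma$-Lipschitz and bounded by $\Gamma$ on $Q$, such that*
$$|\varphi-M_t|\le\|x-x_t\|^2+\varepsilon\quad\text{on }Q.$$
*If $\varepsilon$ is small enough in terms of $N$ and $\Gamma$, it can instead answer $N$ calls anywhere in $\mathbb R^n$ by the values and gradients of $m=m(n,N,\Gamma,p)$ functions with $C$-Lipschitz gradients. On $Q$, their maximum is convex and lies between $\varphi$ and $\varphi+1$.*

PROOF. For a call at $q_t$, let $x_t$ be the projection of $q_t$ onto $Q$. We first make the models exact near the $x_t$. Put
$$\eta_1=\tfrac12,\qquad r_t=\eta_t/(8\Gamma),\qquad\eta_{t+1}=r_t^2/3,$$
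and require $\sqrt\varepsilon(\Gamma^2+2)\le\eta_{N+1}$.

Let $T_t$ be a supporting plane of $M_t$ at $x_t$. Apply the hypothesis at $x_t$ and at $x_t+\sqrt\varepsilon(x-x_t)$. Convexity of $\varphi$ then gives $T_t\le\varphi+\eta_{N+1}$ on $Q$. Define
$$\hat\varphi=\max\{\varphi,\max_{\tau\le N}(T_\tau+\eta_\tau)\},\qquad\hat M_t=\max\{M_t,\max_{\tau\le t}(T_\tau+\eta_\tau)\}.$$
Then $\varphi\le\hat\varphi\le\varphi+1$ on $Q$.

Within distance $r_t$ of $x_t$, the plane $T_t+\eta_t$ lies above $\varphi$, $M_t$ and all later planes on $Q$. There both $\hat\varphi$ and $\hat M_t$ equal $\max_{\tau\le t}(T_\tau+\eta_\tau)$. Elsewhere on $Q$ they differ by at most $\|x-x_t\|^2+3\eta_{t+1}$. Thus throughout $Q$
$$|\hat\varphi-\hat M_t|\le2\|x-x_t\|^2.$$

Put $r=r_N/4$ and $\rho_s=2^sr$. Fix in advance a finite $r$-net $Z\subset Q$. Fix also a finite family $\mathcal A$ of affine functions that approximates every possible piece of $\hat\varphi$ within $r^2$ on the $2r$-neighborhood of $Q$. Choose $S\ge1$ so large that $a-65\rho_S^2\le\hat\varphi$ on $Q$ for all $a\in\mathcal A$ and every possible $\hat\varphi$.

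For $z\in Z$, let $B_s$ be the ball with center $z$ and radius $2\rho_s$. Let $\varphi_{z,s}=\hat M_t$ for the first $t$ with $q_t\in B_s$, and let $\varphi_{z,s}=\hat\varphi$ if there is no such $t$. Then $|\varphi_{z,s}-\hat\varphi|\le32\rho_s^2$ on $Q\cap B_s$.

Attach to $z$ a list of $p+N$ pieces of $\hat\varphi$, repetitions allowed, whose maximum is $\hat\varphi$ on $Q\cap B_0$. If $q_t$ is the first call in $B_0$, use the planes $T_\tau+\eta_\tau$ with $\tau\le t$. If there is no such call, use all the pieces.

There is one component for each $z\in Z$, each $a\in\mathcal A$ and each position in the list. Say that $a$ *passes* at scale $s$ if $a-33\rho_s^2\le\varphi_{z,s}$ on $Q\cap B_s$. Let $s^*\in[1,S]$ be the least integer such that $a$ passes at all scales $s^*\le s<S$. Put
$$b_s=a-65\rho_{\max(s,s^*)}^2,\qquad1\le s\le S.$$
Let $b_0$ be the chosen member of the list if $s^*=1$ and this member is within $r^2$ of $a$ on $B_0$. Otherwise let $b_0=b_1$. The component is
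$$b_S(x)+\sum_{s<S}\vartheta(\|x-z\|/\rho_s)\,(b_s(x)-b_{s+1}(x)).$$
Here $\vartheta:[0,\infty)\to[0,1]$ is a fixed smooth function, equal to $1$ on $[0,1]$ and supported in $[0,2)$.

On $B_s$, the affine function $b_s-b_{s+1}$ is bounded by $C\rho_s^2$. The cutoffs vary on disjoint annuli, so the Hessian of the component is bounded by $C$. Also $b_s\le\hat\varphi$ on $Q\cap B_s$, so the component is at most $\hat\varphi$ on $Q$.

Near $q_t$, the component depends only on scales $s$ with $q_t\in B_s$. Its value and gradient at $q_t$ are therefore determined by round $t$.

Finally, let $x\in Q$. Choose $z$ within $r$ of $x$, a member of its list that is active at $x$, and an approximation $a\in\mathcal A$ to that member. This $a$ passes at every scale, so the corresponding component equals $\hat\varphi(x)$ at $x$. ∎

PROOF OF THEOREM 2. Take the largest $J$ with $N_J\le k+1$, so that $J\ge c\log^*k$. Take a multiple $N$ of $N_J$ between $k+1$ and $2(k+1)$, and regard $\bar x$ as one more query. By scaling, we may let $R^2=CN^3/J$, as in Lemma 2, and let $L$ be the constant of Lemma 3.

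A point of $Q$ has at most $R^2/\delta^2$ coordinates exceeding $\delta$. Take $n\ge CJN+NR^2/\delta^2$. Each new variable of the game can then be identified with an unused coordinate that is at most $\delta$ at all projected queries so far. Play the game with the coordinates of each projected query that are already in use. On $Q$ we obtain
$$|\varphi-M_t|\le8\|x-x_t\|^2+CJN\delta^2.$$

Divide all functions by $8$, and choose $\delta$ small enough for Lemma 3. The required $\delta$ depends on $N$ but not on $n$. By properties 2 and 3, and after decreasing $\delta$ if necessary, the resulting problem has error at least
$$N/16\ge cJLR^2/k^2$$
at $\bar x$. The numbers $1/\delta$, $n$ and $m$ are bounded by a fixed number of exponentiations of $N$. Hence $\log^*m\le\log^*k+C$. ∎

Repeating components shows that Theorem 2 also holds for every larger $m$. Together with Theorem 1, this gives the bounds on $C(m)$ in §1.

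The lower bound also holds if the components are required to be convex and only $(*)$ is dropped. Put $f_0=\frac L2\|x\|^2$ and write
$$\max_if_i=\max_i(f_i+f_0)-f_0.$$
The new components are convex, the calls carry the same information, and $L$ is replaced by $3L$. Thus no deterministic method retains the absolute constant of [1] without $(*)$. We have not determined the exact growth of $C(m)$ between $\log^*m$ and $C^{\log^*m}$.

BIBLIOGRAPHY

1. Yu. E. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl. **27** (1983), 372–376.
2. N. Doikov and Yu. Nesterov, *Optimization methods for fully composite problems*, arXiv:2103.12632.
3. D. Drusvyatskiy and C. Paquette, *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Program. **178** (2019); arXiv:1605.00125.
4. *Accelerated Gauss–Newton methods: uniform optimality with inexact, sketched and stochastic linearizations*, arXiv:2612.45365.
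5. H. Lin, J. Mairal and Z. Harchaoui, *A universal catalyst for first-order optimization*, NIPS, 2015.
6. R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim. **23** (2013).
7. Z. Allen-Zhu, *How to make the gradients small stochastically*, NeurIPS, 2018.
8. G. Lan, Y. Ouyang and Z. Zhang, *Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization*, arXiv:2310.12139.
9. A. S. Nemirovskiĭ and D. B. Yudin, *Complexity of problems and efficiency of optimization methods*, "Nauka", Moscow, 1979. (Russian)
10. Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, *RECAPP: crafting a more efficient Catalyst for convex optimization*, arXiv:2206.08627.
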